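\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Note}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of the Sample Complexity Bound\\ for GLUCB in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{\textit{Abstract.}}\end{center}
We give a one-page proof of the main sample complexity theorem of \citet{zaki19}, which bounds the stopping time of their GLUCB algorithm on the three-arm linear bandit $\{e_1,e_2,(\cos\omega,\sin\omega)^T\}$. The original argument goes through the pairs of arms one by one, splits the run into two phases, and approximates the sampling ratios in each. We replace it by one induction on two inequalities. For $0<\omega<\pi/2$ and regulariser $\lambda\ge1$ this gives $\tau\le4\beta_\tau^2(1+\sin\omega/\Delta_{\min})^2$ with high probability, which implies the original bound with its constants. Taking $\lambda<1$ adds fewer than two samples. We show that neither this additive term nor a restriction on $\omega$ can be dispensed with.

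\section{Introduction}

This paper studies how many noisy measurements a greedy learner needs in order to find the maximiser of an unknown linear function on a finite set, with a prescribed error probability. This is fixed confidence best arm identification in linear bandits. Its standard test case, due to \citet{soare14}, has two almost parallel arms competing for first place and one further arm that is plainly bad. The bad arm is the one that best separates the other two, so a good algorithm has to keep playing it.

The GLUCB algorithm of \citet{zaki19} extends LUCB \citep{lucb} to this setting. It plays the arm that most reduces the uncertainty in the gap between the empirical leader and its strongest challenger. The same sampling rule appears as the greedy option of LinGapE \citep{xu18}. The sample complexity bound of \citet{xu18} is for a different option, which tracks the solution of a linear program. The bounds of \citet{reda21} cover that option and a largest-variance rule, but again not the greedy one. The optimality results of \citet{fiez19}, \citet{degenne20} and \citet{jedra20} concern other algorithms.

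For the greedy rule itself, \citet[Theorem 4]{zaki19} give a bound of the optimal order in $\omega$ on the test case, and theirs is the only proof of it that we know. They first show that Arm 3 is never played, by examining three pairs of arms and two signs for each pair. They then bound the time until Arm 2 drops out of contention, and finally the length of the steady state that follows. The last two steps use approximations for large play counts and small $\omega$.

\textbf{Contributions and organization.} We prove this theorem without ever asking which two arms are in contention. After rescaling, every difference of two arms has the form $(1,-k)^T$ with $0<k\le r$, where $r=\sin\omega/\Delta_{\min}$, and this is all that the proof needs to know about the pair. Two inequalities between the play counts then hold from the first round to the last, so there are no phases and no limiting ratios (Table~\ref{tab}). The only outside result in the proof is the confidence ellipsoid on which the algorithm is built.

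Sections~\ref{sec:problem} and~\ref{sec:alg} fix the notation and recall the algorithm. Section~\ref{sec:analysis} states the results, including a short treatment of two arms. Proofs are in the Appendix, where Section~\ref{app:main} contains the whole proof of the main theorem.

\section{Problem Statement and Notation}\label{sec:problem}

There are $K$ distinct arms $x_1,\dots,x_K\in\mathbb{R}^d$, each of Euclidean norm at most $1$. In round $t\ge1$ the learner plays an arm $a_t$ and observes $y_t={\theta^*}^Tx_{a_t}+\epsilon_t$. Given the past and $a_t$, the noise $\epsilon_t$ is $R$-subGaussian. The vector $\theta^*$ is unknown, and a bound $S\ge\norm{\theta^*}_2$ is known. Write $\mu_a={\theta^*}^Tx_a$, and assume that the best arm $a^*$ is unique. The gaps are $\Delta_a=\mu_{a^*}-\mu_a$, and $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$. The learner must name $a^*$ with probability at least $1-\delta$. For a positive definite matrix $A$, let $\norm{x}_A=\sqrt{x^TAx}$.

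\begin{table}[h]
\centering
\caption{The two proofs of the three-arm bound.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Step & \citet{zaki19} & This paper\\
\midrule
Arm 3 is never played & three base cases, six inductive cases & one estimate\\
Control of the play counts & three approximate ratios & two exact inequalities\\
Stopping time & transient phase, then steady state & one bound, valid at all times\\
\bottomrule
\end{tabular}
\end{table}

\section{The GLUCB Algorithm}\label{sec:alg}

We recall Algorithm 1 of \citet{zaki19}. Fix $\lambda>0$. After $t\ge0$ plays, set
\[
V_t=\lambda I+\sum_{n=1}^tx_{a_n}x_{a_n}^T,\qquad
\theta_t=V_t^{-1}\sum_{n=1}^ty_nx_{a_n},\qquad
\beta_t=R\sqrt{2\log\frac{\det(V_t)^{1/2}}{\lambda^{d/2}\,\delta}}+\sqrt\lambda\,S,
\]
and let $\cC_t=\{\theta:\norm{\theta-\theta_t}_{V_t}\le\beta_t\}$.\footnote{The original sets $\beta_0=1$. Since $\theta_0=0$, every positive value of $\beta_0$ leads to the same first round.} The radius $\beta_t$ is nondecreasing, and $\beta_t^2=O(\log t)$ because $\det V_t\le(\lambda+t)^d$.

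The \emph{leader} $h_t$ maximises $\theta_t^Tx_a$. The \emph{challenger} $l_t$ maximises, over $a\ne h_t$, the advantage
\[
\Adv_t(a)=\max_{\theta\in\cC_t}\theta^T(x_a-x_{h_t})
=\theta_t^T(x_a-x_{h_t})+\beta_t\norm{x_a-x_{h_t}}_{V_t^{-1}}.
\]
\textbf{Stopping rule:} Stop at the first time $t=\tau$ at which $\Adv_t(l_t)<0$. As $\theta_0=0$, we have $\tau\ge1$.\\
\textbf{Sampling rule:} For $t<\tau$, choose $a_{t+1}$ to maximise the score
\[
g_t(a)=\frac{|x_a^TV_t^{-1}(x_{h_t}-x_{l_t})|}{\sqrt{1+x_a^TV_t^{-1}x_a}}.
\]
\textbf{Recommendation rule:} Output $h_\tau$.

\smallskip
Ties may be broken in any way. By the Sherman--Morrison formula, playing $a$ lowers $\norm{x_{h_t}-x_{l_t}}^2_{V^{-1}}$ by exactly $g_t(a)^2$.

\section{Analysis of GLUCB}\label{sec:analysis}

Under the assumptions of Section~\ref{sec:problem}, Theorem 2 of \citet{abbasi11} states that, for any sampling rule, the event
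\[
\cG=\{\theta^*\in\cC_t\text{ for all }t\ge0\}
\]
has probability at least $1-\delta$. The rest of the analysis is deterministic. Correctness is immediate: if GLUCB stops on $\cG$, then $\mu_a-\mu_{h_\tau}\le\Adv_\tau(a)<0$ for all $a\ne h_\tau$, so $h_\tau=a^*$.

\subsection{Linear bandits with $K=2$ arms}

Theorems 2 and 3 of \citet{zaki19} both follow from one $2\times2$ matrix inversion (Section~\ref{app:two}).

\begin{proposition}\label{prop:two}
Let the arms be unit vectors $x_1\ne\pm x_2$. At every time $t\le\tau$, the two play counts of GLUCB differ by at most one, and they minimise $\norm{x_1-x_2}^2_{V_t^{-1}}$ among all allocations of $t$ plays.
\end{proposition}

\subsection{Linear bandits with $K=3$ arms}\label{sec:three}

Let $d=2$, $\theta^*=e_1$, and
\[
x_1=e_1,\qquad x_2=e_2,\qquad x_3=(c,s)^T,\qquad\text{where }c=\cos\omega,\ s=\sin\omega.
\]
We take $0<\omega<\pi/2$, which is the hypothesis of the key lemma in the original proof \citep[Lemma 5]{zaki19}. Other angles are discussed in Section~\ref{sec:range}. Then $\Delta_{\min}=1-c$, and we put
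\[
r=\frac{\sin\omega}{\Delta_{\min}}=\cot\frac\omega2>1.
\]

\begin{theorem}\label{thm:main}
For every $\lambda>0$, with probability at least $1-\delta$, GLUCB stops, outputs $a^*$, and satisfies
\begin{equation}\label{eq:main}
\tau\le4\beta_\tau^2(1+r)^2+2(1-\lambda).
\end{equation}
\end{theorem}

In this notation, with the radius evaluated at the stopping time, the bound of \citet[Theorem 4]{zaki19} reads
\begin{equation}\label{eq:orig}
\tau\le4\beta_\tau^2\left(r^2+r+\max\left\{r+1,\ \frac{rc+1-s}{\mu_3^2}\right\}\right).
\end{equation}
The bracket is at least $r^2+r+(r+1)=(1+r)^2$. So \eqref{eq:main} implies \eqref{eq:orig} when $\lambda\ge1$. When $\lambda<1$ it implies \eqref{eq:orig} up to fewer than two samples, and Note~\ref{note:lambda} shows that such a term is needed.

The proof starts from the identities
\[
x_1-x_2=(1,-1)^T,\qquad x_1-x_3=(1-c)\,(1,-r)^T,\qquad x_3-x_2=c\,\Big(1,-\frac{c}{1+s}\Big)^T.
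\]
They show that, whichever arms are leader and challenger,
\begin{equation}\label{eq:dir}
x_{h_t}-x_{l_t}\ \text{ is a nonzero multiple of }\ z_t=(1,-k_t)^T,\qquad 0<k_t\le r.
\end{equation}
The first lemma expresses the sampling rule in these terms.

\begin{lemma}\label{lem:play}
GLUCB plays only Arms 1 and 2, so $V_t=\mathrm{diag}(u_t,v_t)$ with $u_t+v_t=t+2\lambda$. If $a_{t+1}=1$ then $k_t^2u_t(u_t+1)\le v_t(v_t+1)$, and if $a_{t+1}=2$ then $k_t^2u_t(u_t+1)\ge v_t(v_t+1)$.
\end{lemma}

The second does the same for the stopping rule. Write $B_t=4\beta_t^2$.

\begin{lemma}\label{lem:stop}
On $\cG$, for all $t<\tau$, we have $1\le B_t\,(1/u_t+k_t^2/v_t)$.
\end{lemma}

The third says that Arm 1 is never played too often, and that Arm 2 never gets too far ahead of it.

\begin{lemma}\label{lem:inv}
On $\cG$, for all $t<\tau$,
\[
\text{\rm(i)}\quad u_t\le B_t(1+r)+1,\qquad\qquad
\text{\rm(ii)}\quad v_t(v_t-1)\le r^2u_t(u_t+1).
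\]
\end{lemma}

Lemmas~\ref{lem:stop} and~\ref{lem:inv} bound $u_t+v_t$, and hence $t$.

\begin{remark}
That Arm 3 is never played was found by \citet{zaki19}. Our estimate for it is the one they make in each of their six cases, and \eqref{eq:dir} lets us make it once. Bounding a count at the moment its arm is played, as in (i), is a standard device; see for example \citet{xu18}. What we add is the normalisation \eqref{eq:dir} and the pairing of (i) with (ii), which remove the phases.
\end{remark}

\subsubsection{Comparison with the lower bound}

The factor $(1+r)^2$ in \eqref{eq:main} is exactly the one in the lower bound of \citet[Theorem 5]{zaki19}, which can be derived as follows. For standard Gaussian noise, \citet[Theorem 1]{fiez19} show that every $\delta$-PAC algorithm satisfies
\[
\mathbb{E}[\tau]\ge\log\frac1{2.4\delta}\ \inf_w\ \max_{a\ne a^*}\frac{\norm{x_{a^*}-x_a}^2_{W^{-1}}}{\Delta_a^2},\qquad W=\sum_aw_ax_ax_a^T,
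\]
where $w$ ranges over probability vectors with $W$ invertible. The vector $p=(1,-1)^T$ has $|p^Tx_a|\le1$ for all three arms, so $\norm{p}_W\le1$. Cauchy--Schwarz then gives $\norm{x_1-x_3}_{W^{-1}}\ge p^T(x_1-x_3)=\Delta_3(1+r)$.

\subsubsection{The range of the parameters}\label{sec:range}

\citet{zaki19} leave $\lambda$ unspecified, and they introduce the instance with $0<\omega<2\pi$ before restricting the angle in their Lemma 5. In that generality \eqref{eq:orig} is false, for two separate reasons.

\begin{remark}[Small $\lambda$]\label{note:lambda}
Fix $\omega$ and $\delta$, and take $S=1$ and $R=\lambda$. Then $\beta_t^2\le4\lambda t+4\lambda^2\log(1/\delta)+2\lambda$, so $\sup_{t\ge1}\beta_t^2/t\to0$ as $\lambda\to0$. Since $\tau\ge1$, no run satisfies \eqref{eq:orig} once $\lambda$ is small enough.
\end{remark}

\begin{remark}[$\omega=\pi$]
Here $\sin\omega=0$ and $\mu_3^2=1$, so \eqref{eq:orig} asserts that $\tau\le4\beta_\tau^2$. Let the noise be zero. Whatever is played, $V_t=\mathrm{diag}(u,v)$ with $u+v=t+2\lambda$ and $u\le t+\lambda$, and $\theta_t=(1-\lambda/u)e_1$. Stopping at time $t$ with the right answer requires $\Adv_t(2)<0$, and therefore
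\[
\frac{4\beta_t^2}{t+2\lambda}\le\beta_t^2\Big(\frac1u+\frac1v\Big)<\Big(1-\frac\lambda u\Big)^2\le\frac{t^2}{(t+\lambda)^2}\le\frac{t}{t+2\lambda}.
\]
So every correct run has $\tau>4\beta_\tau^2$, for any $\lambda$.
\end{remark}

A bound with larger constants does hold at the other angles. It is a special case of the next result, which Theorem~\ref{thm:main} does not use. Following \citet{xu18}, let $L_{ij}$ be the least value of $\sum_a|w_a|$ subject to $\sum_aw_ax_a=x_i-x_j$.

\begin{proposition}\label{prop:gen}
For any arm set, on $\cG$, GLUCB stops and
\[
\tau\le\binom K2+4\Big(1+\frac1\lambda\Big)\beta_\tau^2\sum_{i<j}\frac{L_{ij}^2}{\max\{\Delta_i,\Delta_j\}^2}.
\]
\end{proposition}

Take any $\omega$ for which the three arms are distinct. Then $L_{12},L_{23}\le2$ and $\Delta_2=1$, while $L_{13}\le1-c+|s|$ and $\Delta_3=1-c$. The sum is therefore at most $8+(1+|\sin\omega|/\Delta_{\min})^2$.

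\section{Conclusion and future work}

The three-arm guarantee for GLUCB follows from two inequalities that every greedy step preserves. The resulting bound involves no approximation and carries the same geometric factor as the lower bound. The argument relies on $V_t$ staying diagonal. For general arm sets, Proposition~\ref{prop:gen} pays for each pair of arms separately, so it does not decide the conjecture of \citet{zaki19} that GLUCB is optimal for every $K$.

\newpage
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

Let $\gamma=x_1^Tx_2\in(-1,1)$ and $V=\lambda I+n_1x_1x_1^T+n_2x_2x_2^T$, where $n_1+n_2=t$. The plane spanned by the arms is invariant under $V$. Writing the inverse on this plane as adjugate over determinant gives
\[
\norm{x_1-x_2}^2_{V^{-1}}=\frac{2\lambda(1-\gamma)+(1-\gamma^2)\,t}{\lambda^2+\lambda t+(1-\gamma^2)\,n_1n_2}.
\]
For fixed $t$ this is strictly decreasing in $n_1n_2$. GLUCB minimises its next value, so it plays an arm of least count, and the counts stay within one of each other. Such counts maximise $n_1n_2$ for the given $t$.\qed

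\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We drop the subscript $t$ from $u_t,v_t,k_t,z_t$ and $B_t$.

\begin{proof}[Proof of Lemma~\ref{lem:play}]
Suppose that $V_t=\mathrm{diag}(u,v)$, as is the case at $t=0$. By \eqref{eq:dir}, up to a common positive factor, the three scores are
\[
g_1=\frac{1/u}{\sqrt{1+1/u}},\qquad
g_2=\frac{k/v}{\sqrt{1+1/v}},\qquad
g_3=\frac{|c/u-sk/v|}{\sqrt{1+c^2/u+s^2/v}}.
\]
Since $c,s,k>0$, the numerator of $g_3$ is strictly less than $\max\{c/u,\ sk/v\}$. Its denominator is at least $c\sqrt{1+1/u}$, and also at least $s\sqrt{1+1/v}$. Hence $g_3<\max\{g_1,g_2\}$, so Arm 1 or Arm 2 is played and $V_{t+1}$ is again diagonal. The two stated inequalities come from comparing $g_1^2=1/(u(u+1))$ with $g_2^2=k^2/(v(v+1))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
The function $\theta\mapsto\theta^T(x_{l_t}-x_{h_t})$ is nonpositive at $\theta_t$. As $t<\tau$, it is nonnegative somewhere on $\cC_t$. So it vanishes at some $\theta\in\cC_t$, which means that $\theta^Tz=0$. On the other hand, $\theta^*\in\cC_t$ and ${\theta^*}^Tz=1$. Therefore
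\[
1=(\theta^*-\theta)^Tz\le\norm{\theta^*-\theta}_{V_t}\norm{z}_{V_t^{-1}}\le2\beta_t\sqrt{1/u+k^2/v}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Both claims hold at $t=0$, since $u_0=v_0=\lambda\le\beta_0^2$ and $r>1$. As $u_t$ and $B_t$ never decrease, only a play of Arm 1 could break (i), and only a play of Arm 2 could break (ii).

If Arm 2 is played, Lemma~\ref{lem:play} gives $(v+1)v\le r^2u(u+1)$, which is (ii) at time $t+1$.

If Arm 1 is played, then $k^2/v\le r/u$. For $v\ge ru$ this follows from $k\le r$. For $v<ru$ it follows from Lemma~\ref{lem:play} and $v+1\le r(u+1)$:
\[
\frac{k^2}{v}\le\frac{v+1}{u(u+1)}\le\frac ru.
\]
Lemma~\ref{lem:stop} now gives $u\le B(1+r)$, so (i) holds at time $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cG$ and let $t<\tau$. By Lemma~\ref{lem:stop} and $k\le r$,
\begin{equation}\label{eq:run}
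1\le B\,(1/u+r^2/v).
\end{equation}
We claim that
\begin{equation}\label{eq:sum}
t+2\lambda=u+v\le B(1+r)^2+1.
\end{equation}
If $v\le ru$, then $1/u\le r/v$, so \eqref{eq:run} gives $v\le Br(1+r)$. Adding (i) proves the claim. If $v>ru$, use the identity
\[
u+v=(1+r)^2\,\frac{uv}{v+r^2u}+\frac{(v-ru)^2}{v+r^2u}.
\]
The first fraction is at most $B$, by \eqref{eq:run}. The second is at most $1$, because $(v-ru)^2\le v^2-r^2u^2\le v+r^2u$, where the last step is (ii) rearranged. This proves \eqref{eq:sum}.

Since $B_t=O(\log t)$, inequality \eqref{eq:sum} fails for large $t$, so $\tau$ is finite. Taking $t=\tau-1$ and using $B_{\tau-1}\le4\beta_\tau^2$ gives \eqref{eq:main}. As noted at the start of Section~\ref{sec:analysis}, the output is correct on $\cG$, and $\mathbb{P}(\cG)\ge1-\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gen}}

The first step is a variant of the comparison of gaps with confidence widths in \citet{xu18} and \citet{reda21}. The second uses the reciprocal of the variance as a potential, as \citet{mussmann26} does for greedy A-optimal design.

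Work on $\cG$. Fix $i<j$, and put $y=x_i-x_j$ and $\Phi_t=\norm{y}^2_{V_t^{-1}}$, which is nonincreasing in $t$. Consider a time $t<\tau$ at which $\{h_t,l_t\}=\{i,j\}$.

\emph{The variance is still large.} Let $A=\Adv_t(l_t)\ge0$ and $D=2\beta_t\sqrt{\Phi_t}$. On $\cC_t$, the function $\theta^T(x_{l_t}-x_{h_t})$ has range $[A-D,A]$. The midpoint is nonpositive, so $A\le D$. We have $\Delta_{h_t}\le A$, since either $h_t=a^*$ or $\Delta_{h_t}\le\Adv_t(a^*)\le A$. Evaluating the function at $\theta^*$ gives $\Delta_{h_t}-\Delta_{l_t}\ge A-D$, so $\Delta_{l_t}\le D$. Both gaps are thus at most $D$, that is,
\[
\frac1{\Phi_t}\le\frac{4\beta_t^2}{\max\{\Delta_i,\Delta_j\}^2}.
\]

\emph{Its reciprocal grows by a fixed amount.} Let $g=\max_ag_t(a)$, and write $y=\sum_aw_ax_a$ with $\sum_a|w_a|=L_{ij}$. Since $x_a^TV_t^{-1}x_a\le1/\lambda$, we get $\Phi_t=\sum_aw_ax_a^TV_t^{-1}y\le L_{ij}\,g\sqrt{1+1/\lambda}$. As $\Phi_{t+1}=\Phi_t-g^2$,
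\[
\frac1{\Phi_{t+1}}-\frac1{\Phi_t}\ge\frac{g^2}{\Phi_t^2}\ge\frac1{(1+1/\lambda)L_{ij}^2}.
\]

Now let $T<\tau$. By the two displays, the number of times $t\in\{0,\dots,T\}$ with $\{h_t,l_t\}=\{i,j\}$ is at most
\[
1+\frac{4(1+1/\lambda)\,\beta_T^2L_{ij}^2}{\max\{\Delta_i,\Delta_j\}^2}.
\]
Summing over pairs bounds $T+1$. Since $\beta_T^2=O(\log T)$, the time $\tau$ is finite, and $T=\tau-1$ gives the result.\qed

\end{document}
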